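# Gaussian Rates in Elliptical Distributions: A Transfer Theorem for All High Dimensional Shape Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every test or estimation problem about the shape of a covariance matrix that can be solved with $n$ Gaussian observations in $\mathbb R^d$ can be solved with $C(n+\log^{20}d)$ elliptical observations. For estimation, the error may be measured in any metric and grows by a factor of at most three. The constant $C$ depends only on the confidence level. The location and the radial distribution are unknown, no moments are assumed, the class of positive definite scatter matrices is arbitrary, and $d$ may be far larger than $n$. The method replaces the Euclidean norm in elliptical component analysis by a quadratic form learned from the Gaussian procedure itself. The key fact is that a procedure can be sensitive to the lengths of its inputs only if it encodes a quadratic form that predicts those lengths. The result concerns sample size: in high dimensions the reduction takes exponential time.

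## 1 Introduction

Many tasks in multivariate analysis depend on the covariance matrix $\Sigma\in\mathbb R^{d\times d}$ only through its shape, that is, through $\Sigma$ up to a positive factor. Principal components, canonical correlations, graphical models and tests of covariance structure are examples. Their optimal rates are mostly established for Gaussian data. This paper asks whether these rates survive when the data are elliptical and possibly heavy-tailed.

Han and Liu (2018) studied this question for leading eigenvectors. Their elliptical component analysis (ECA) rests on the fact that the direction of the difference of two elliptical observations has the same law as the direction of a Gaussian vector. They obtained the Gaussian rates, with and without sparsity, under conditions on the spectrum of $\Sigma$. Later work has treated other problems, each with its own estimator and conditions.

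A general answer faces an obstacle. Given its direction $S$, a Gaussian vector has length $\chi_d/(S^T\Sigma^{-1}S)^{1/2}$, which reveals $S^T\Sigma^{-1}S$ to relative precision $d^{-1/2}$. A Gaussian procedure may use this information in an arbitrary way. Elliptical data need not contain it, and when $d\gg n$ it cannot in general be restored by estimating $\Sigma^{-1}$.

We show that this information is never worth more than a constant factor in sample size, once the sample size exceeds $\log^{20}d$. Given a Gaussian procedure, we turn elliptical data into a surrogate sample on which the procedure behaves as it does on Gaussian data, uniformly over all $\Sigma$. The proof has three parts.

(i) If the procedure is insensitive to relative changes of size $\sigma$ in the length of an observation, then lengths known to precision $\sigma$ suffice.

(ii) If it is sensitive, then a Hessian computed from it is, up to a low rank term, a quadratic form that predicts lengths to precision $\sigma$.

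(iii) This form can be found from $O(n)$ directions.

Table 1 compares the result with two earlier ones.

Table 1: Results that match Gaussian rates under the elliptical model.

| | (sparse) ECA | Tyler's estimator | this paper |
|---|---|---|---|
| target | leading eigenvectors | unstructured shape | any function of the shape |
| loss | sine of the angle | relative matrix norms | any metric, or any test |
| condition on $\Sigma$ | spectral conditions | positive definite | positive definite |
| allows $d\gg n$ | yes | no | yes |
| polynomial time | under a stronger scaling | yes | not in general |

### 1.1 Related Works

For the unstructured shape matrix, Franks and Moitra (2020) showed that the estimator of Tyler (1987) has the Gaussian sample complexity up to logarithms. Lau and Ramachandran (2025) removed the logarithms, and we use their theorem. Structured problems have been treated separately, including sparse shape matrices (Goes et al., 2020; Romanov et al., 2023) and factor models (Fan et al., 2018). Novikov (2025) repeatedly preconditioned spatial signs to handle contamination with about $d^2$ observations. Feng (2026) surveys the area. To our knowledge, no earlier result covers arbitrary hypotheses or losses when $d\gg n$.

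Several ideas in the proof are borrowed. We use Lindeberg's replacement method. Building a simulator for a prescribed family of tests is a theme of pseudorandomness (Trevisan et al., 2009). The use of hypercontractivity to show that a random subspace meets a small set follows Klartag and Regev (2011). Our deflation step is a standard low rank sketch (Clarkson and Woodruff, 2009; Halko et al., 2011).

### 1.2 Notation

For a matrix $M$ with singular values $s_1\ge s_2\ge\cdots$, we write $\|M\|_2$ and $\|M\|_F$ for the spectral and Frobenius norms, and $\|M\|_{>r}:=(\sum_{i>r}s_i^2)^{1/2}$. The subgaussian norm is $\|\cdot\|_{\psi_2}$. Set
$$L:=\lceil100\log(nd)\rceil,\qquad\delta:=(nd)^{-10}.$$

Outside Section 3 we fix $\epsilon>0$ and then a large integer $K$. We assume that $n\ge L^{20}$ and that $n$ is large given $\epsilon$ and $K$. Constants $c,C$ may depend on $\epsilon$ but not on $K$. A term $o(1)$ tends to zero as $n\to\infty$, uniformly in everything except $\epsilon$ and $K$.

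We normalize $\operatorname{Tr}\Sigma=1$ and let $Z\sim N_d(0,\Sigma)$. A *Gaussian matrix* has independent copies of $Z$ as columns. Procedures run in the original coordinates, where $|x|$ is the Euclidean length. **The analysis uses whitened coordinates.** There $Z\sim N_d(0,I)$, and a bilinear form $B$ has matrix $\Sigma^{1/2}B\Sigma^{1/2}$. Traces and norms of forms always refer to this matrix.

### 1.3 Paper Organization

Section 2 gives background. Section 3 states the main theorem and its consequences. Section 4 constructs the surrogate sample, and Section 5 learns the quadratic form that it needs. All proofs are in the appendix.

## 2 Background

### 2.1 Elliptical Distribution

Let $d\ge2$ and let $\Sigma$ be positive definite. We write $X\sim EC_d(\mu,\Sigma,\xi)$ if $X$ has the law of $\mu+\xi\Sigma^{1/2}U$, where $U$ is uniform on $\mathbb S^{d-1}$ and $\xi>0$ is independent of $U$. If $\widetilde X$ is an independent copy, then $\Sigma^{-1/2}(X-\widetilde X)$ is spherically symmetric and almost surely nonzero. Hence
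$$S:=\frac{X-\widetilde X}{|X-\widetilde X|}\ \overset{d}{=}\ \frac Z{|Z|}.$$
We call $S$ a *sign*. The multivariate Kendall's tau of ECA is $\mathbb ESS^T$. Our procedure uses only signs of disjoint pairs of observations, and each step uses fresh signs.

### 2.2 Tyler's Estimator

Lau and Ramachandran (2025, Theorem 1.1) proved the following. Let $\eta$ be below a small absolute constant, and take $N\ge Cq/\eta^2$ centered elliptical observations in $\mathbb R^q$ with scatter $\Sigma_q$. Then Tyler's estimator $\widehat T$, suitably scaled, satisfies $\|\Sigma_q^{1/2}\widehat T^{-1}\Sigma_q^{1/2}-I\|_2\le\eta$ with probability at least $1-e^{-c\eta^2N}$.

Apply this to the first $q:=d\wedge Kn$ coordinates of $K^2n$ signs, and regard $\widehat T^{-1}$ as a form $A_0$ on $\mathbb R^d$. With probability at least $1-\epsilon$, the form $A_0$ has rank $q$ and, up to a common factor,
$$\text{its nonzero eigenvalues have mean 1 and lie in }[1-\eta_0,1+\eta_0],\qquad\eta_0:=\frac CK\sqrt{\frac qn}\le\frac14.\tag{2.1}$$

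### 2.3 Sphere Averages

For $g$ in a Gaussian $L^2$ space, let $\|g\|$ be its norm and $g_j$ its Hermite component of degree $j$. Write $g_{\ge4}:=\sum_{j\ge4}g_j$. Let $\mathbf G$ be a $d\times k$ Gaussian matrix and $w$ uniform on $\mathbb S^{k-1}$. For $g:\mathbb R^d\to\mathbb R$, define
$$\mathcal Tg(\mathbf G):=\mathbb E_wg(\mathbf Gw),\qquad H[g](\mathbf G):=\sum_{i=1}^k\nabla_i^2\,\mathcal Tg(\mathbf G),$$
where $\nabla_i^2$ is the weak Hessian in the $i$-th column. Put $\lambda_j:=\mathbb Ew_1^j$. It vanishes for odd $j$, and $\lambda_{j+2}/\lambda_j=(j+1)/(j+k)$ for even $j$.

**Proposition 2.1.**

(i) $\mathcal T$ preserves Hermite degree, and $\|\mathcal Tg_j\|^2=\lambda_j\|g_j\|^2$. If $\Psi(\mathbf G)$ is invariant under right multiplication by orthogonal matrices and $h(z):=\mathbb E[\Psi\mid\mathbf Ge_1=z]$, then $\|h_j\|^2\le\lambda_j\|\Psi_j\|^2$.

(ii) If $k\ge10$, then $H=H[g]$ is square integrable for every $g\in L^2$. Moreover, $\mathbb EH=\mathbb E[g(Z)(ZZ^T-I)]=\nabla^2g_2$, and
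$$\mathbb E\|H-\mathbb EH\|_F^2=\sum_{j\ge4}j(j-1)\lambda_{j-2}\|g_j\|^2\le2\|g_{\ge4}\|^2.$$

(iii) Let $L^4\le k\le e^L$. If $0\le g\le1$ is a function on any Gaussian space with mean $p\ge e^{-L}$, then
$$\sum_{j\ge2}j^2\lambda_j\|g_j\|^2\le\frac{Cp^2L^2}k,\quad\sum_{j\ge4}\lambda_j\|g_j\|^2\le\frac{Cp^2L^4}{k^2},\quad\sum_{j\ge4}j^2\lambda_{j-2}\|g_j\|^2\le\frac{Cp^2L^4}k.$$

For bounded $g$, the form $H[g](\mathbf G)$ is defined without reference to $\Sigma$. We fix a jointly measurable version by taking limits of mollifications, with value zero where the limit does not exist.

## 3 The Transfer Theorem

A *test* is a Borel function $f:\mathbb R^{d\times n}\times\mathbb R^{d\times n}\to[0,1]$ with $f(a\mathbf x,a'\mathbf x')=f(\mathbf x,\mathbf x')$ for all $a,a'>0$. The second argument allows comparison with a reference sample, which is never observed.

**Theorem 3.1.** For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. Let $n\ge1$, $d\ge2$, and let $\mathcal F$ be a family of at most $(nd)^n$ tests. If
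$$N\ge C_\epsilon\,(n+\log^{20}d),$$
then there is a randomized map from $(X_1,\ldots,X_N)$ to $\mathbf X^*\in\mathbb R^{d\times n}$ such that, for all $\mu,\Sigma,\xi$ and independent $X_i\sim EC_d(\mu,\Sigma,\xi)$,
$$\max_{f\in\mathcal F}\big|\mathbb Ef(\mathbf X^*,\mathbf Z')-\mathbb Ef(\mathbf Z,\mathbf Z')\big|\le\epsilon.$$
Here $\mathbf Z$ and $\mathbf Z'$ are samples of size $n$ from $N_d(0,\Sigma)$, independent of each other and of $\mathbf X^*$.

The map depends on $\mathcal F$, but not on $\mu$, $\Sigma$ or $\xi$. A single test already gives the main consequences. Below, a *cone* is any set of positive definite matrices that is closed under positive scaling.

**Corollary 3.1 (Testing).** Let $\mathcal C_0,\mathcal C_1$ be cones. Let $n_G$ be the least sample size at which $\Sigma\in\mathcal C_0$ can be tested against $\Sigma\in\mathcal C_1$ from centered Gaussian data, with both worst case errors at most $1/3$. Let $n_E$ be the same quantity for elliptical data, with the worst case also taken over $\mu$ and $\xi$. For an absolute constant $C$,
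$$n_G\le n_E\le C\,(n_G+\log^{20}d).$$

**Corollary 3.2 (Estimation).** Let $\theta$ be a scale invariant map from a cone $\mathcal C$ to a separable metric space. Suppose that an estimator based on $n$ observations from $N_d(0,\Sigma)$ is within distance $r$ of $\theta(\Sigma)$ with probability at least $1-\alpha$, for all $\Sigma\in\mathcal C$. Then, with $C_\epsilon(n+\log^{20}d)$ elliptical observations, and uniformly over $\Sigma\in\mathcal C$, $\mu$ and $\xi$:

(i) some estimator is within distance $3r$ with probability at least $1-3\alpha-\epsilon$;

(ii) if $\theta(\mathcal C)$ has an $r'$-net of size at most $(nd)^n$, some estimator is within distance $r+2r'$ with probability at least $1-\alpha-\epsilon$.

We give two examples.

- **Sparse principal components.** The sine of the angle is a metric on lines. Thus, for $n\ge\log^{20}d$, the Gaussian minimax rate over any cone carries over, including its dependence on the eigenvalues. The bound of Han and Liu (2018, Corollary 4.1) involves the condition number of $\Sigma$. Corollary 3.2 introduces no such quantity.

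- **Graph selection.** Suppose that $\Omega=\Sigma^{-1}$ has at most $s$ nonzero off-diagonal entries per row, each with $|\Omega_{ij}|\ge\kappa(\Omega_{ii}\Omega_{jj})^{1/2}$. Misra et al. (2020, Theorem 1) recover its support with probability $0.99$ from $O(\kappa^{-2}s\log d)$ Gaussian observations. Hence $O(\kappa^{-2}s\log d+\log^{20}d)$ elliptical observations suffice for probability $0.98$, with no eigenvalue, incoherence or moment condition.

**Remark 3.2.** The constant factor cannot in general be one. In fixed dimension, the minimax asymptotic variance for shape over the elliptical family is $(d+2)/d$ times the Gaussian one (Tyler, 1987). We have not optimized the exponent 20, and we do not know whether the additive term is needed. The theorem does not assert that $\mathbf X^*$ is close to Gaussian in total variation.

## 4 Surrogate Samples via a Quadratic Form

### 4.1 The Algorithm

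Suppose that a symmetric form $A\ne0$ and a number $\widehat\sigma$ satisfy
$$\|A\|_F+\sqrt L\,\|A\|_2\le C\widehat\sigma\,|\operatorname{Tr}A|.\tag{4.1}$$
Then $Z^TAZ$ is constant up to relative error of order $\widehat\sigma$. So $S/|S^TAS|^{1/2}$ recovers $Z$ to that precision, up to a common factor. Note that (4.1) forces $\widehat\sigma\ge c/\sqrt d$.

Let $\operatorname{rd}(x)$ be the positive multiple of $x$ obtained by rounding $\log|x|$ to $\delta\mathbb Z$. For $j\le n$, set
$$m_j:=\lceil K(n/j)^{1/4}\rceil,\qquad s_j:=\widehat\sigma m_j^{-1/4}.$$
Then $\sum_jm_j\le2Kn$. Let $w_j$ be uniform on $\{w\in\mathbb S^{m_j-1}:\sum_iw_i^4\le m_j^{-3/4}\}$ and let $\zeta_j\sim N(0,s_j^2)$, all independently. Given vectors $V_{ji}$, define
$$Y_j:=e^{\zeta_j-s_j^2}\sum_{i=1}^{m_j}w_{ji}V_{ji}.\tag{4.2}$$

**Algorithm 1.**

1. Compute $A_0$. If $d\le Kn$, let $A=A_0$, and let $\widehat\sigma$ be $d^{-1/2}$ rounded up to a power of two. Otherwise obtain $A$ and $\widehat\sigma$ from Section 5.
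2. If $d>n/L^3$, form $Y_j$ by (4.2) with $V_{ji}=\operatorname{rd}(S_{ji}/|S_{ji}^TAS_{ji}|^{1/2})$. Otherwise let $Y_j$ be $S_j/(S_j^TAS_j)^{1/2}$ times an independent $\chi_d$ variable.
3. Output $\mathbf X^*=(Y_1,\ldots,Y_n)O$, where $O$ is a Haar orthogonal matrix.

Because of Step 3, we may replace each $f\in\mathcal F$ by $\mathbb E_Of(\mathbf xO,\mathbf x')$. From now on, tests are invariant under $\mathbf x\mapsto\mathbf xO$.

### 4.2 Stable Sets

For a Borel set $E\subset\mathbb R^d$, put
$$\phi_E:=\mathbb 1_E\vee e^{-L},\qquad p(t):=\mathbb E\phi_E(e^tZ),\qquad\ell(t):=\log(e/p(t)).$$
We call $E$ *$\sigma$-stable* if
$$\big|\sqrt{\ell(t)}-\sqrt{\ell(0)}\big|\le|t|/\sigma+L^{-2}\qquad\text{for all }|t|\le1.$$
When $d\ge L$, every set is $c/\sqrt d$-stable (Lemma A.1). The next theorem shows that a function with stable level sets can hardly distinguish $Y_j$ from $Z$.

**Theorem 4.1.** Let $\widehat\sigma\le C\sigma\wedge L^2/\sqrt n$. In (4.2), let the $V_{ji}$ be independent copies of $e^{\Delta}Z$, where $\Delta=\Delta(Z)$ satisfies
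$$|\Delta|\le C\widehat\sigma\sqrt L,\qquad\|\Delta\|_{\psi_2}\le C\widehat\sigma,\qquad|\mathbb E\Delta|\le C\widehat\sigma^2.\tag{4.3}$$
If $|g|\le1/\delta$ and all sets $\{g>u\}$ and $\{g<u\}$ are $\sigma$-stable, then
$$|\mathbb Eg(Y_j)-\mathbb Eg(Z)|\le C\big(m_j^{-1/12}+L^{-2}\big)\sqrt{\operatorname{Var}g(Z)}+C\delta.$$

## 5 Learning the Form via a Combinatoric Program

In this section $d>Kn$, so $q=Kn$. The *precision* of a form, up to rank $r$, is
$$\pi_r(B):=\inf_{\operatorname{rank}R\le r}\frac{\|B-R\|_F}{|\operatorname{Tr}(B-R)|}.$$

### 5.1 Three Ingredients

First, an unstable set yields a precise form.

**Theorem 5.1.** Suppose that $E$ is not $\sigma$-stable, where $\sigma\le1/L$. Let $\mathbf G'$ be a $d\times L^7$ Gaussian matrix. There are $t_0<t_1$ in $\delta\mathbb Z\cap[-1,1]$ such that
$$B=H\Big[\int_{t_0}^{t_1}\phi_E(e^t\,\cdot\,)\,dt\Big](\mathbf G')\tag{5.1}$$
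satisfies $\pi_{10L}(B)\le C\sigma$ with probability $1-o(1)$.

The relevant sets $E$ are built from Gaussian vectors, whose lengths we do not observe. They may also be unstable only on a rare event. The second result handles both difficulties.

**Theorem 5.2.** Let $L^9\le k\le n^2$. There is a randomized procedure that maps $3k$ signs to a list of at most $e^{5kL}$ matrices in $\mathbb R^{d\times k}$, with the following property. For every $\Sigma$ and every Borel set $\mathcal E\subset\mathbb R^{d\times k}$ of Gaussian probability at least $n^{-3}$, the list meets $\mathcal E$ with probability $1-o(1)$.

Third, $O(n)$ signs suffice to choose from a list whose logarithmic size is much larger than $n$.

**Theorem 5.3.** Assume (2.1). Let $\mathcal B$ be a list of at most $e^{nL^2}$ symmetric forms, one of which has $\pi_{10L}(B)\le\sigma\le C/\sqrt n$. From $\mathcal B$, $A_0$ and $3n$ fresh signs, one can compute $A$ and a power of two $\widehat\sigma$ such that (4.1) and $\widehat\sigma\le C\sigma$ hold with probability $1-\epsilon-o(1)$.

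### 5.2 The Program

Let $k=3n+\sum_jm_j+10+L^7$. Split the columns of a matrix $\mathbf W\in\mathbb R^{d\times k}$ into:

- a block $\mathbf Z'$ of $n$ columns;
- vectors $Z_i^0,Z_i^1$ for $i\le n$, and $Z_{li}$ for $l\le n$ and $i\le m_l$;
- blocks $\mathbf G$ and $\mathbf G'$ of $10$ and $L^7$ columns.

A *label* consists of $f\in\mathcal F$, an index $j\le n$, a power of two $\widehat\sigma\in[\delta,1]$, and numbers $t_{li}\in\delta\mathbb Z\cap[-1,1]$. Given a label, form $Y_l$ by (4.2) with $V_{li}=e^{t_{li}}\operatorname{rd}(Z_{li})$, and set
$$h(z):=2^{1-j}\sum_{b\in\{0,1\}^{j-1}}\mathbb E_{w,\zeta}\,f\big((Z_1^{b_1},\ldots,Z_{j-1}^{b_{j-1}},z,Y_{j+1},\ldots,Y_n),\mathbf Z'\big),\tag{5.2}$$
$$\rho(z):=h(z)-\tfrac12z^TH[h](\mathbf G)z.$$
Thus $h$ describes how the test depends on its $j$-th column, and $\rho$ removes an estimate of the quadratic part of $h$. Let $\widetilde\rho(z)$ be the point of $\delta\mathbb Z\cap[-1/\delta,1/\delta]$ nearest to $\rho(z)$.

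Let $\mathcal S(\mathbf W)$ be the finite family of all sets $\{\widetilde\rho>u\}$ and $\{\widetilde\rho<u\}$, over all labels and all $u$. Let $\mathcal B(\mathbf W)$ consist of the forms (5.1), over all $E\in\mathcal S(\mathbf W)$ and all $t_0,t_1$.

The program runs the procedure of Theorem 5.2. It lets $\mathcal B$ consist of $A_0$ and of all $\mathcal B(\mathbf W)$ with $\mathbf W$ in the resulting list. It then applies Theorem 5.3.

For Gaussian $\mathbf W$, let $\sigma_*$ be the largest $\sigma\in\{2^{-i}q^{-1/2}:i\ge0\}$ such that
$$\mathbb P\big(\text{all sets in }\mathcal S(\mathbf W)\text{ are }\sigma\text{-stable}\big)\ge1-n^{-2}.\tag{5.3}$$
This number exists by Lemma A.1. It is deterministic, so in particular it does not depend on the learned form.

**Corollary 5.1.** Given (2.1), with probability $1-\epsilon-o(1)$ the program returns $A$ and $\widehat\sigma$ satisfying (4.1) and $\widehat\sigma\le C\sigma_*$.

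## A Proofs

We prove the results of Sections 2, 4 and 5, and then combine them to prove those of Section 3.

### A.1 Proof of Proposition 2.1

(i) The function $g_j(\mathbf Gw)$ has Hermite degree $j$, and $\mathbb Eg_j(\mathbf Gw)g_j(\mathbf Gw')=(w^Tw')^j\|g_j\|^2$. Averaging over $w,w'$ gives the first claim. By invariance, $\|h_j\|^2=\mathbb E[\Psi\,\mathcal Th_j]\le\|\Psi_j\|\lambda_j^{1/2}\|h_j\|$.

(ii) For $k\ge10$, the sequences $j^2\lambda_j$ and $j^2\lambda_{j-2}$ are nonincreasing in even $j\ge2$. Hence $\mathcal T$ maps $L^2$ boundedly into the Gaussian Sobolev space of order two. For polynomials we have $H[g]=\mathcal T(\nabla^2g)$ and $\mathbb E\|\nabla^2g_j\|_F^2=j(j-1)\|g_j\|^2$. The claims follow from (i) and density.

(iii) Gaussian hypercontractivity gives
$$\sum_jL^{-j}\|g_j\|^2\le\|g\|_{L^{1+1/L}}^2\le e^2p^2.$$
Let $a_j$, for even $j$, be any of the three weight sequences. For $j\le L$, the sequence $a_jL^j$ is nonincreasing, so these terms obey the stated bound. For $j>L$, monotonicity of $a_j$ and $\lambda_j\le(j/k)^{j/2}$ give $a_j\le e^{-4L}\le p^2/k^2$. Since $\|g\|\le1$, this completes the proof. ∎

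### A.2 Proofs of Results in Section 4

**Lemma A.1.** Let $\ell\ge1$ and $0\le g\le e^\ell\,\mathbb Eg(Z)$. Then
$$\mathbb E[g(Z)(ZZ^T-I)]=\mathbb Eg(Z)\,(M_1+M_2),$$
where $\operatorname{rank}M_1\le7\ell$, $|\operatorname{Tr}M_1|\le C\ell$ and $\|M_2\|_F\le C\sqrt\ell$. If $d\ge L$, then for every set $E$ the function $\sqrt{\ell(t)}$ is $C\sqrt d$-Lipschitz.

*Proof.* Tilt the law of $Z$ by $g$, and let $\mu_i$ be the eigenvalues of the tilted second moment matrix. The tilted law has relative entropy at most $\ell$. Since Gaussian laws maximize entropy for given second moments, $\sum_i(\mu_i-1-\log\mu_i)\le2\ell$. Let $M_1$ be the part with $\mu_i>2$, and $M_2$ the rest. This proves the first claim.

Next, $p'(t)=\mathbb E[\phi_E(e^tZ)(\|Z\|_2^2-d)]$. So $|\ell'|\le C(\ell+\sqrt{d\ell})$, and $\ell\le L+1$ gives the second claim. ∎

*Proof of Theorem 4.1.* Drop the index $j$. Let $\bar g=g-\mathbb Eg(Z)$ and $\tau^2=\operatorname{Var}g(Z)$.

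*Step 1: independent radial noise.* Let $E$ be $\sigma$-stable and $|t|\le1$. Put $x=|t|/\sigma+L^{-2}$. Then
$$|\ell(t)-\ell(0)|\le y:=2x\sqrt{\ell(0)}+x^2\le\ell(0)/20+21x^2.$$
Hence $|p(t)-p(0)|\le p(0)ye^y\le Cp(0)^{0.9}xe^{22x^2}$.

The ratio $s/\sigma\le Cm^{-1/4}$ is small because $m\ge K$. Also $\mathbb P(|\zeta|>1)\le e^{-L}$. Averaging over $t=\zeta$ gives
$$|\mathbb P(e^\zeta Z\in E)-\mathbb P(Z\in E)|\le C(m^{-1/4}+L^{-2})\,\mathbb P(Z\in E)^{0.9}+Ce^{-0.9L}.$$
Apply this to $E=\{\pm\bar g>u\}$, whose probability is at most $1\wedge\tau^2/u^2$. Integrate over $0<u<2/\delta$, against $du$ and against $u^{1/2}du$. We obtain
$$|\mathbb E\bar g(e^\zeta Z)|\le C(m^{-1/4}+L^{-2})\tau+\delta,\qquad\|\bar g(e^\zeta Z)\|_{L^{3/2}}\le C\tau+\delta.\tag{A.1}$$

*Step 2: change of measure.* Let $\mathbf G=(Z_1,\ldots,Z_m)$, $\Delta_i=\Delta(Z_i)$, $D=\operatorname{diag}(e^{\Delta_i})$ and $v=Dw/\|Dw\|_2$. Then
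$$Y=e^t\,\mathbf Gv,\qquad t=\zeta+\eta,\qquad\eta:=-s^2-\log\|D^{-1}v\|_2.$$
Let $\mathbb Q$ be the law under which $\mathbf G,v,t$ are independent, $\mathbf G$ is Gaussian, $v$ is uniform on the sphere, and $t\sim N(0,s^2)$. Under $\mathbb Q$, the vector $e^t\mathbf Gv$ has the law of $e^\zeta Z$. The actual law of $(\mathbf G,v,t)$ has density
$$\Lambda=\frac{\mathbb 1\{w(v)\in\mathcal W\}}{\omega}\cdot\frac{\|D^{-1}v\|_2^{-m}}{\det D}\cdot\exp\Big(\frac{t\eta}{s^2}-\frac{\eta^2}{2s^2}\Big)$$
with respect to $\mathbb Q$. Here $\mathcal W=\{\sum_iw_i^4\le m^{-3/4}\}$, its uniform measure is $\omega$, and $w(v)=D^{-1}v/\|D^{-1}v\|_2$. We bound the three factors under $\mathbb Q$.

Let $b=C\widehat\sigma\sqrt L\le Cn^{-3/8}$ be the bound on $|\Delta|$. Since $\mathbb E\sum_iv_i^4\le3/m$, we have $\omega\ge1-3m^{-1/4}$. The indicator equals one if $\sum_iv_i^4\le m^{-3/4}/2$, an event of probability at least $1-6m^{-1/4}$. It vanishes if $\sum_iv_i^4>2m^{-3/4}$.

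The second factor is $e^{O(mb)}=1+O(m^{-1/12})$, because $m\le2Kn^{1/4}$.

For the third factor, (4.3) gives $\eta=\sum_iv_i^2(\Delta_i-\mathbb E\Delta)+O(b^2)$. Given $v$ with $\sum_iv_i^4\le2m^{-3/4}$, it follows that
$$\|\eta/s\|_{\psi_2}\le C\widehat\sigma m^{-3/8}/s=Cm^{-1/8}.$$
For a standard normal $\gamma$, we have $\mathbb E|e^{\gamma x-x^2/2}-1|^3\le C|x|^3e^{Cx^2}$. So, given such $v$, the third factor is within $Cm^{-1/8}$ of one in $L^3$.

Together these bounds give $\|\Lambda-1\|_{L^3(\mathbb Q)}\le Cm^{-1/12}$. Hölder's inequality and (A.1) complete the proof. ∎

### A.3 Proofs of Results in Section 5

*Proof of Theorem 5.1.* Let $t$ violate stability, and put $\kappa=L^{-2}/4$. Walk from $0$ toward $t$ along $\delta\mathbb Z$. Make a cut whenever $\sqrt\ell$ has changed by at least $\kappa$ since the last cut. By Lemma A.1, on each piece $\sqrt\ell$ stays within $2\kappa$ of its initial value.

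If there are $M$ complete pieces, then $|t|/\sigma+4\kappa<2\kappa(M+1)$. So some complete piece $J=[t_0,t_1]$ has length $|J|\le2\kappa\sigma$. Write $p=p(t_0)$ and $\ell=\ell(t_0)$. On $J$ we have $p(\cdot)=(1+o(1))p$, and
$$|p(t_1)-p(t_0)|\ge c\kappa p\sqrt\ell.$$

Let $g=\int_J\phi_E(e^u\,\cdot\,)\,du$, so that $B=H[g]$. Take $R=\mathbb Eg(Z)\,M_1$ from Lemma A.1. Then
$$\operatorname{rank}R\le10L,\qquad|\operatorname{Tr}R|\le C|J|p\ell=o(\kappa p\sqrt\ell),\qquad\|\mathbb EB-R\|_F\le C|J|p\sqrt\ell.$$
By Proposition 2.1 with $k=L^7$, applied to $g/|J|$, we have $\mathbb E\|B-\mathbb EB\|_F^2\le C|J|^2p^2L^{-3}$.

The trace of $B$ is the Laplacian of $\mathcal Tg$. The Laplacian is the Ornstein–Uhlenbeck generator $\mathcal L$ plus the derivative along dilations. Hence, almost everywhere,
$$\operatorname{Tr}B=\mathcal L\mathcal Tg+\mathcal T[\phi_E(e^{t_1}\cdot)]-\mathcal T[\phi_E(e^{t_0}\cdot)].$$
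Its mean is $p(t_1)-p(t_0)$. The operator $\mathcal L$ multiplies the component of degree $j$ by $-j$. So, by Proposition 2.1(iii), each of the three terms has standard deviation at most $CpL^{-5/2}=o(\kappa p)$.

Thus, with probability $1-o(1)$, we have $|\operatorname{Tr}(B-R)|\ge c\kappa p\sqrt\ell$ and $\|B-R\|_F\le C\sigma\kappa p\sqrt\ell$. ∎

*Proof of Theorem 5.2.*

*Step 1: guessing lengths.* For each sign, draw $\lceil e^L\rceil$ candidate log-lengths uniformly from $[-L,L]$. Given $Z/|Z|$, the variable $\log|Z|$ is a translate of $\log\chi_d$, so its density is at most $C\sqrt d$. Since $\operatorname{Tr}\Sigma=1$, it lies outside $[-L,L]$ with probability at most $C\sqrt d\,e^{-L}$.

Rejection sampling among the candidates therefore produces a vector within total variation $CL\sqrt d\,e^{-L}$ of $Z$. The procedure enumerates all choices of candidates, so this selection is needed only in the analysis. We may thus assume that $3k$ Gaussian vectors are available.

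*Step 2: the list.* Let $k_0=L^5$. For each of the first $k-k_0$ columns, take one of two fresh Gaussian vectors. For the last $k_0$ columns, take $\sum_iw_i\mathbf G_i$, where $\mathbf G_1,\ldots,\mathbf G_{L^4}$ are fresh $d\times k_0$ Gaussian matrices and $w$ is a unit vector. Multiply the result on the right by an orthogonal matrix $O$.

List all binary choices, together with $\lceil e^{2L}\rceil$ independent uniform draws of $(w,O)$. Including Step 1, the list has at most $e^{5kL}$ elements.

*Step 3: a good choice exists.* Let $\Psi(\mathbf x)=\mathbb P_O(\mathbf xO\in\mathcal E)$. Let $p_j$ be its Gaussian mean given the first $j$ columns, so $p_0\ge n^{-3}$. At each step $j\le k-k_0$, choose the vector that gives the larger $p_j$.

Suppose that $p_{j-1}\ge e^{-L}$, and let $l=k-j+1$. Let $1+y$ be the ratio $p_j/p_{j-1}$ produced by one Gaussian vector. By Proposition 2.1, $y=y_2+y_{\ge4}$ with $\|y_2\|^2\le CL^2/l$ and $\|y_{\ge4}\|^2\le CL^4/l^2$. Since $y_2$ is quadratic,
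$$\mathbb E\big[|y|\,\mathbb 1\{|y|>1/8\}\big]\le C(\mathbb Ey_2^4+\mathbb Ey_{\ge4}^2)\le CL^4/l^2=:\theta_l.$$

Let $u=y\,\mathbb 1\{|y|\le1/8\}$, and let $u'$ be its copy for the second vector. Then
$$\mathbb E(u\vee u')=\mathbb Eu+\tfrac12\mathbb E|u-u'|\ge\tfrac12\mathbb E|u|-\tfrac32\theta_l,\qquad2\mathbb E(u\vee u')^2\le4\mathbb Eu^2\le\tfrac12\mathbb E|u|.$$
Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/8$, we get $\mathbb E(1+u\vee u')^{-1}\le1+2\theta_l$.

Call a step irregular if either vector has $|y|>1/8$. This has conditional probability at most $16\theta_l$, and $\sum_{l>k_0}\theta_l\le C/L$. Stop the process $1/p_j$ when it exceeds $e^L$, and set it to zero after an irregular step. Its final mean is at most $2/p_0$. By Markov's inequality, $p_{k-k_0}\ge e^{-L}$ with probability $1-o(1)$.

Now view the last $k_0$ columns as one vector in $\mathbb R^{dk_0}$. Proposition 2.1(i) and (iii), with $L^4$ copies, and Chebyshev's inequality give $\mathbb E_w\Psi\ge e^{-L}/2$ with probability $1-o(1)$. In that case, one of the draws of $(w,O)$ gives a matrix in $\mathcal E$ with probability $1-o(1)$. ∎

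*Proof of Theorem 5.3.* Standardize each sign as $S/(S^TA_0S)^{1/2}$. By (2.1), with probability $1-o(1)$ and up to a common factor, all standardized signs are Gaussian vectors times weights in $[1/2,2]$.

We use two standard facts. If $\mathbf G$ is standard Gaussian with $l$ columns, then
$$\mathbb P\big(\|M\mathbf G\|_2>\|M\|_F+(\sqrt l+t)\|M\|_2\big)\le e^{-t^2/2}.\tag{A.2}$$
If also $\|M\|_F^2\ge r\|M\|_2^2$, the lower tail bound for weighted chi-square sums (Laurent and Massart, 2000, Lemma 1) gives
$$\mathbb P\big(\|M\mathbf G\|_F^2<l\|M\|_F^2/2\big)\le e^{-lr/16}.\tag{A.3}$$

*Step 1: deflation.* Let $L\le r\le L^6$. Let $U$ and $U'$ consist of $4r$ and $64r$ fresh standardized signs. Define $\mathcal D_r(B)$ as the symmetric part of
$$\widetilde B:=B-BU(U'^TBU)^+U'^TB.$$
We claim that, for fixed $B$ with $\pi_r(B)\le a\le C/\sqrt n$, with probability $1-\epsilon/3-o(1)$,
$$\|\mathcal D_r(B)\|_F+\sqrt r\,\|\mathcal D_r(B)\|_2\le Ca\,|\operatorname{Tr}\mathcal D_r(B)|,\qquad\operatorname{Tr}\mathcal D_r(B)\neq0.\tag{A.4}$$

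Choose $R$ of rank at most $r$ with $\beta:=\|B-R\|_F\le2a|\operatorname{Tr}(B-R)|$. Then $\|B\|_{>r}\le\beta$, and the $(2r+1)$-st singular value of $B$ is at most $\beta/\sqrt r$. Let $Q$ be an orthonormal basis of the range of $BU$, which does not depend on the weights. Put $B_\perp=(I-QQ^T)B$. Theorems 10.5 and 10.6 of Halko et al. (2011), with target rank and oversampling both $2r$, give
$$\mathbb E\|B_\perp\|_F\le C\|B\|_{>2r}\le C\beta,\qquad\mathbb E\|B_\perp\|_2\le Cs_{2r+1}(B)+\frac{C\|B\|_{>2r}}{\sqrt r}\le\frac{C\beta}{\sqrt r}.$$

The least singular value of $U'^TQ$ is at least $c\sqrt r$ with probability $1-o(1)$. On that event, $\widetilde B=B_\perp-Q(U'^TQ)^+U'^TB_\perp$. By (A.2) and Markov's inequality, $\|\widetilde B\|_F+\sqrt r\|\widetilde B\|_2\le C\beta$ with the stated probability. Finally, $\widetilde B-(B-R)$ has rank at most $5r$, so its trace is at most $C\sqrt r\beta=o(|\operatorname{Tr}(B-R)|)$ in absolute value. This proves (A.4).

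*Step 2: selection.* Apply $\mathcal D_{10L}$ to every form in $\mathcal B$, using the same $U,U'$. Take $2n$ fresh standardized signs $z_i$. For a deflated form $B$, put $\Gamma_{ij}=z_i^TBz_j$ and
$$\operatorname{score}(B):=\frac{n^{-1}\big(\sum_{i\le n<j}\Gamma_{ij}^2\big)^{1/2}+L^{-1}\max_{i\ne j}|\Gamma_{ij}|}{\min_i|\Gamma_{ii}|},$$
with value $\infty$ if the denominator vanishes. The weights change the score by a bounded factor, so in the analysis we take the $z_i$ to be Gaussian.

By (A.4), tail bounds for Gaussian quadratic forms and Markov's inequality, some deflated form has score at most $C\sigma$, with probability $1-2\epsilon/3-o(1)$. Let $\widehat B$ minimize the score. Let $\widehat\sigma$ be its score rounded up to a power of two, and output $A=\mathcal D_{L^6}(\widehat B)$.

By (A.4) and a union bound, it remains to prove the following for each fixed symmetric $B$, with failure probability at most $4e^{-2nL^2}$:
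$$\operatorname{score}(B)\le C/\sqrt n\quad\Longrightarrow\quad\pi_{L^6}(B)\le C\operatorname{score}(B).\tag{A.5}$$

*Step 3: the Frobenius norm.* Let $B_0$ be $B$ with its $L^6$ eigenvalues of largest modulus removed, and let $\beta=\|B_0\|_F$. Let $B'$ be $B$ with its singular values capped at the $L^6$-th one. Then $\|B'\|_F\ge\beta$ and $\|B'\|_F^2\ge L^6\|B'\|_2^2$.

Let $\mathbf G_1,\mathbf G_2$ be the two halves of the sample. Use $B^2\succeq B'^2$, then (A.3), and (A.2) with $t=2L\sqrt n$. This gives
$$\|\mathbf G_1^TB\|_{>L^3}^2\ge\|\mathbf G_1^TB'\|_F^2-L^3\|\mathbf G_1^TB'\|_2^2\ge\Big(\frac n2-2L^3-\frac{18n}L\Big)\|B'\|_F^2\ge\frac{n\beta^2}4.$$
Now cap the singular values of $\mathbf G_1^TB$ at the $L^3$-th one, and apply (A.3) to $\mathbf G_2$. We get $\|\mathbf G_1^TB\mathbf G_2\|_F^2\ge n^2\beta^2/8$. Hence $\beta\le3\nu\operatorname{score}(B)$, where $\nu=\min_i|\Gamma_{ii}|$.

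*Step 4: the trace.* Split $\mathbf G_1$ into $\lfloor n/l\rfloor$ blocks of $l=L^6+1$ columns. For a block $\mathbf G$, a $1/4$-net of $\mathbb S^{l-1}$ and the subexponential tail of $Z^TB_0Z$ give
$$\mathbb P\big(\|\mathbf G^TB_0\mathbf G-(\operatorname{Tr}B_0)I\|_2>lL^3\beta\big)\le2\cdot9^le^{-clL^3}\le e^{-5lL^2}.$$
Except with probability $e^{-2nL^2}$, some block avoids this event. For that block, choose a unit vector $x$ with $(B-B_0)\mathbf Gx=0$. Then
$$\nu\big(1-lL\operatorname{score}(B)\big)\le\|\mathbf G^TB\mathbf Gx\|_2\le|\operatorname{Tr}B_0|+lL^3\beta.$$
Since $L^9/\sqrt n=o(1)$, the hypothesis of (A.5) gives $|\operatorname{Tr}B_0|\ge\nu/2$. Together with Step 3, this proves (A.5). ∎

*Proof of Corollary 5.1.* Counting labels, thresholds and intervals gives $|\mathcal B|\le e^{CKnL}\le e^{nL^2}$.

If $\sigma_*=q^{-1/2}$, then $\pi_{10L}(A_0)\le2\sigma_*$ by (2.1). Otherwise, with probability more than $n^{-2}$, some set in $\mathcal S(\mathbf W)$ is not $2\sigma_*$-stable. This family does not depend on $\mathbf G'$. So, by Theorem 5.1, the event
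$$\mathcal E=\{\mathbf W:\ \pi_{10L}(B)\le C\sigma_*\text{ for some }B\in\mathcal B(\mathbf W)\}$$
has probability at least $n^{-3}$. By Theorem 5.2, the list meets $\mathcal E$ with probability $1-o(1)$. In both cases Theorem 5.3 applies. ∎

### A.4 Proofs of Results in Section 3

*Proof of Theorem 3.1.* Tests may ignore extra columns. We can therefore replace $n$ by $\lceil C_\epsilon(n+\log^{20}d)\rceil$, which ensures the conventions of Section 1.2. Algorithm 1 then uses $O(K^2n)$ observations.

Condition on Step 1 of the algorithm. Assume (2.1) and, if $d>Kn$, the conclusion of Corollary 5.1. This discards probability $2\epsilon+o(1)$. Since tests are scale invariant, in the analysis we may multiply all $Y_j$ by one constant.

*Step 1: replacing one column.* Fix $f\in\mathcal F$, and let $\mathbf W$ be Gaussian. Define $h$ by (5.2), with $Y_{j+1},\ldots,Y_n$ built from the signs of the $Z_{li}$. The total error is at most $\sum_j\mathbb E|e_j|$, where
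$$e_j:=\mathbb E_{Y_j}h(Y_j)-\mathbb E_Zh(Z)$$
and $Y_j,Z$ are independent of $\mathbf W$. The function $h$ is even. We claim that
$$\mathbb E\|h_2\|^2\le2/j,\qquad\mathbb E\|h_{\ge4}\|^2\le12/j^2.\tag{A.6}$$

Expand each squared norm as an average over pairs $b,b'$. Condition on $\mathbf Z'$, on the $Z_{li}$, and on the columns where $b_i=b_i'$. The other $a$ columns are independent in the two factors, and $a\sim\operatorname{Bin}(j-1,1/2)$. The test is invariant under rotations of these $a$ columns together with $z$. Proposition 2.1(i) with $k=a+1$ bounds the two expected inner products by $1/(a+1)$ and $3/((a+1)(a+3))$. Averaging over $a$ gives (A.6).

*Step 2: second moments when $d\le Kn$.* Here $A\propto I+F$, with $\operatorname{Tr}F=0$ and $\|F\|_2\le\eta_0$. Let $u$ be uniform on the sphere and $x=u^TFu$. We claim that
$$\Big\|\mathbb E\frac{d\,uu^T}{1+x}-I\Big\|_F\le\frac{C\eta_0}{\sqrt d}\le\frac C{K\sqrt n}.\tag{A.7}$$
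For traceless symmetric $R$ we have $\mathbb E(u^TRu)^2\le2\|R\|_F^2/d^2$. In particular, $\mathbb Ex^2\le2\eta_0^2/d$. The Cauchy–Schwarz inequality then bounds the traceless part of the matrix in (A.7). Since $\mathbb Ex=0$, the remaining part has norm $\sqrt d\,\mathbb E[x^2/(1+x)]\le C\eta_0^2/\sqrt d$.

*Step 3: the case $d\le n/L^3$.* We may take $Y_j=\chi_du(1+x)^{-1/2}$. Its chi-square divergence from $Z$ is
$$\mathbb E\big[(1+x)^d(1+2x)^{-d/2}\big]-1\le\mathbb Ee^{dx^2}-1\le C\eta_0^2,$$
because $x$ is a centered $2\eta_0$-Lipschitz function on the sphere. Use this bound for $h_{\ge4}$ and (A.7) for $h_2$. By (A.6),
$$\mathbb E|e_j|\le\frac C{K\sqrt{nj}}+\frac{C\eta_0}j.$$
Since $\eta_0\le CL^{-3/2}$, the sum over $j$ is at most $C/K+o(1)$.

*Step 4: the case $d>n/L^3$.* Condition (4.1) holds, by (2.1) if $d\le Kn$ and by Corollary 5.1 otherwise. So the centered variable $y=Z^TAZ/\operatorname{Tr}A-1$ satisfies
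$$\mathbb P(|y|>C\widehat\sigma\sqrt t)\le2e^{-t}\qquad\text{for }1\le t\le L.$$
Multiply all $V_{ji}$ by the element of $e^{\delta\mathbb Z}$ nearest to $|\operatorname{Tr}A|^{1/2}$. Whenever $|y|>C\widehat\sigma\sqrt L$, replace $V$ by $\operatorname{rd}(Z)$. The replacement changes the output with probability $o(1)$.

Now $V=e^\Delta Z$, where $\Delta=-\frac12\log(1+y)+O(\delta)$ off the exceptional event and $\Delta=O(\delta)$ on it. Hence (4.3) holds, and $\log|V|\in\delta\mathbb Z$. We can also arrange that
$$\|\mathbb EY_jY_j^T-I\|_F=\|\mathbb EVV^T-I\|_F\le C/\sqrt{Kn}.\tag{A.8}$$
The equality holds because $w_j$ is symmetric under sign changes and $\mathbb Ee^{2\zeta_j-2s_j^2}=1$. If $d\le Kn$, the inequality is (A.7), up to an error $O(d\delta)$. If $d>Kn$, rescale by a further factor $1+O(\widehat\sigma^2)$ from $e^{\delta\mathbb Z}$, so that $\mathbb Ee^{2\Delta}=1+O(\delta)$. This preserves (4.3). The inequality then follows from
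$$\big\|\mathbb E[(e^{2\Delta}-1)(ZZ^T-I)]\big\|_F\le\sqrt2\,\|e^{2\Delta}-1\|\le C\widehat\sigma\le C/\sqrt{Kn}.$$

The function $h$ now corresponds to one of the labels of Section 5.2, and it does not depend on $\mathbf G$. Put $H=H[h](\mathbf G)$. By Proposition 2.1(ii) and (A.6),
$$\mathbb E\|H\|_F^2\le\frac Cj,\qquad\mathbb E\operatorname{Var}_Z\rho(Z)=\mathbb E\Big[\|h_{\ge4}\|^2+\tfrac12\|H-\mathbb E_{\mathbf G}H\|_F^2\Big]\le\frac C{j^2}.$$

Passing from $\rho$ to $\widetilde\rho$ raises the standard deviation by at most $\delta$. Also $|\rho-\widetilde\rho|\le\delta(1+\rho^2)$. Since $\mathbb E\|Y_j\|_2^4\le Cm_j^2d^2$, this changes $\mathbb E|e_j|$ by $O(n^{-2})$.

Let $\sigma=c/\sqrt d$ if $d\le Kn$, and $\sigma=\sigma_*$ otherwise. In both cases $\widehat\sigma\le C\sigma\wedge L^2/\sqrt n$. By Lemma A.1 or (5.3), all level sets of $\widetilde\rho$ are $\sigma$-stable, except on an event of probability at most $n^{-2}$. On that event use $|e_j|\le1$. Elsewhere, apply Theorem 4.1 to $\widetilde\rho$ and (A.8) to $\frac12z^THz$. We obtain
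$$\mathbb E|e_j|\le\frac{C(m_j^{-1/12}+L^{-2})}j+\frac C{\sqrt{Knj}}+\frac C{n^2}.$$
Since $m_j^{-1/12}\le K^{-1/12}(j/n)^{1/48}$, the sum over $j$ is at most $CK^{-1/12}+o(1)$.

In all cases the total error is at most $2\epsilon+CK^{-1/12}+o(1)$, where $C$ does not depend on $K$. Choosing $K$ large, then $n$ large, and renaming $\epsilon$ completes the proof. ∎

*Proof of Corollaries 3.1 and 3.2.* We first make the Gaussian procedure scale invariant, by the Hunt–Stein argument. Feed it $e^T\mathbf x/\|\mathbf x\|_F$, computed in the original coordinates, with $T$ uniform on $[-M,M]$. For fixed $n$ and $d$, the variable $\log\|\mathbf Z\|_F$ is tight uniformly over $\Sigma$ with $\operatorname{Tr}\Sigma=1$. So for large $M$, this input is within total variation $\epsilon$ of $e^T\mathbf Z$. The latter is a mixture of Gaussian samples from the same cone. Error probabilities therefore grow by at most $\epsilon$, which we absorb by renaming $\epsilon$.

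For Corollary 3.1, let $f$ be the rejection probability. Theorem 3.1 with a small $\epsilon$ gives an elliptical test with errors at most $2/5$. A majority vote over a fixed number of repetitions reduces them to $1/3$. The lower bound holds because Gaussian laws are elliptical.

For Corollary 3.2(i), let $f(\mathbf x,\mathbf x')$ be the probability that $\widehat\theta(\mathbf x)$ and $\widehat\theta(\mathbf x')$ are within distance $2r$. Then $\mathbb Ef(\mathbf X^*,\mathbf Z')\ge1-2\alpha-\epsilon$. Since $\widehat\theta(\mathbf Z')$ is within $r$ of $\theta(\Sigma)$ with probability at least $1-\alpha$, the triangle inequality proves the claim for $\widehat\theta(\mathbf X^*)$.

For (ii), use one test for each net point, namely the probability that $\widehat\theta(\mathbf x)$ is within $r+r'$ of that point. Apply Theorem 3.1 to a net point within $r'$ of $\theta(\Sigma)$. ∎
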